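# Detection Times of Gibbs Samplers for Mixed Membership Blockmodels on Degree-Balanced Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a Gibbs sampler for a Bayesian blockmodel runs before it first finds community structure. The link probabilities are unknown, and the initial memberships are drawn from the prior. The network has $n$ nodes, edge density of order $\rho$, fixed numbers of node types and communities, and expected degrees that carry no information on the communities. For $n^{-1/2}\log n\le\rho\le(\log n)^{-3}$, the number of iterations needed to reach a small fixed correlation with the truth, divided by $n/\rho$, converges in distribution. The limit is the exit time of an explicit matrix diffusion from a convex set. It is positive, and it is finite if some node type is assortative or disassortative. In that case the conjugate mixed membership sampler makes of order $n^3/\rho$ draws of latent variables. A lower bound of order $n/(\rho\log n)$ iterations holds down to average degree $(\log n)^3$. Both results also hold for single-site Gibbs sampling in the ordinary stochastic blockmodel.

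**Keywords:** community detection, diffusion limit, Gibbs sampler, heterogeneous network, mixed membership model, stochastic blockmodel.

## 1 Introduction

Bayesian blockmodels are widely used to find communities. In the stochastic blockmodel of Nowicki and Snijders (2001), every node has one label. Airoldi et al. (2008) let a node choose a new label for each interaction, which gives the mixed membership stochastic blockmodel (MMSB). Huang, Liu and Chen (2020) extended the MMSB to networks with several types of nodes. These models have conjugate full conditionals, so Gibbs sampling is the natural exact method. It is also the natural alternative to fully factorized variational inference, which can be inaccurate (Zhong et al., 2025).

Huang et al. (2020) reported a striking failure of Markov chain Monte Carlo (MCMC). On networks with 50 nodes, several hours of sampling gave worse clusters than half a minute of variational inference. They predicted that the cost of MCMC grows faster than $n^2$, the number of latent variables. This raises two questions. Does a Gibbs sampler that knows neither the memberships nor the link probabilities ever find the communities? If so, when?

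The closest earlier work is Zhuo and Gao (2021), who proved polynomial mixing of a Metropolis–Hastings chain for the single membership model. Their initial labels must be informative, and consistent if there are three or more communities. Liu et al. (2024) obtained weak recovery by local dynamics for a two-community Ising measure whose parameters are held fixed. Bhamidi et al. (2026) proved exponential slowness of a modularity chain started in an unfavorable region. For random starts with unknown parameters, Peixoto (2014) observed long metastable phases numerically, and Mukherjee et al. (2018) showed that mean field iterations can converge to an uninformative point. None of these results gives the time a sampler needs to leave the uninformative state.

We find this time, including its limiting distribution, for degree-balanced networks with $n^{-1/2}\log n\le\rho\le(\log n)^{-3}$ and a start drawn from the membership prior. On the scale of $n/\rho$ iterations, the sampled link probabilities perform a matrix diffusion while the sampled memberships stay uninformative. Communities appear abruptly when the diffusion leaves an explicit convex set. It does so almost surely if some node type is assortative or disassortative. The conjugate MMSB sampler then makes of order $n^3/\rho$ draws, which confirms the prediction of Huang et al. (2020) for this sampler and identifies the order. For sparser networks we prove a lower bound only. Our upper bound concerns detection, and not full convergence to the posterior.

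Several tools are borrowed. We use planting (Achlioptas and Coja-Oghlan, 2008), the forward–backward martingale decomposition (Lyons and Zheng, 1988), and perturbed test functions (Papanicolaou et al., 1977). Following an algorithm through a few summary statistics is in the spirit of Ben Arous et al. (2022). That a beta–binomial Gibbs chain with $n$ trials relaxes in order $n$ steps is known from Diaconis et al. (2008).

Section 2 recalls the models and Section 3 the samplers. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 The blockmodels

### 2.1 Mixed membership model

There are $n$ nodes of $m$ types, $n_i$ of them of type $i$, and $K\ge2$ communities. The adjacency matrix $Y$ is symmetric with zero diagonal. For nodes $p\ne q$ of types $i$ and $j$,
$$\pi_p\sim\mathrm{Dirichlet}_K(\alpha_i),\qquad z_{pq}\mid\pi_p\sim\mathrm{Multinomial}_K(\pi_p),\qquad Y_{pq}\mid z,B\sim\mathrm{Bernoulli}(z_{pq}^TB_{ij}z_{qp}).$$
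We call $z_{pq}$ the role of $p$ towards $q$. The blocks $B_{ij}$ form a symmetric $mK\times mK$ matrix $B$. Its entries on and above the diagonal have independent uniform priors. Let $\kappa_i$ be the sum of the entries of $\alpha_i$, and let $\bar\pi_i=\alpha_i/\kappa_i$.

### 2.2 Single membership model

Here $\pi_p\sim\mathrm{Multinomial}_K(\bar\pi_i)$ for a fixed positive probability vector $\bar\pi_i$, and $z_{pq}=\pi_p$. We set $\kappa_i=1$. The rest of the model is unchanged.

## 3 Posterior inference by Gibbs sampling

### 3.1 The samplers

Let $k,l$ index pairs (type, community). Let $N_{kl}$ count the unordered node pairs with roles $\{k,l\}$, and let $O_{kl}$ count the linked ones.

**Algorithm 1** (one iteration, mixed membership).

1. Draw every pair $(z_{pq},z_{qp})$ from its conditional law given $\pi,B,Y$.
2. Draw every $\pi_p\sim\mathrm{Dirichlet}_K(\alpha_i+\sum_qz_{pq})$ and every $B_{kl}\sim\mathrm{Beta}(1+O_{kl},1+N_{kl}-O_{kl})$.

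**Algorithm 2** (one iteration, single membership).

1. Choose a node uniformly and redraw its label from its full conditional.
2. Draw every $B_{kl}\sim\mathrm{Beta}(1+O_{kl},1+N_{kl}-O_{kl})$.

### 3.2 Initialization

We draw the memberships and roles from the prior and apply step 2. This gives $\theta_0$. The state $(\pi,B)$ after $t$ iterations is $\theta_t$.

## 4 Theoretical properties

Probabilities refer to both the network and the sampler. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The fitted model need not be correct.

**Assumption 4.1.** *The numbers $m,K$ and the priors are fixed, and $n_i/n\to\zeta_i>0$.*

**Assumption 4.2.** *Links are independent, and for nodes of types $i,j$,*
$$P(Y_{pq}=1)=\rho\,(b_{ij}+v_p^T\Theta^{(n)}v_q).$$
*Here $b_{ij}>0$ is fixed, and the symmetric matrices $\Theta^{(n)}$ converge to $\Theta\ne0$. The vectors $v_p$ are nonrandom, uniformly bounded and of fixed dimension, and $n^{-1}\sum_pv_pv_p^T=I$. Each coordinate belongs to one type and vanishes on nodes of other types.*

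**Assumption 4.3** (degree balance). *The vector $n^{-1/2}\sum_pv_p$ converges to some $\xi$.*

Thus $v_p$ is the standardized true membership of $p$. The blocks of $\Theta$ by type are denoted $\Theta_{ij}$.

We standardize the sampled memberships too. Fix an invertible matrix $\mathcal H_i$ with first row $\mathbf 1^T$, such that the other coordinates of $\mathcal H_i\pi_p$ have prior mean zero and identity covariance. Let $x_p\in\mathbb R^{mK}$ equal $\mathcal H_i\pi_p$ in block $i$ and zero elsewhere. The first coordinate of each block is called *constant*, and the others *free*. Write
$$M=n^{-1/2}\sum_px_pv_p^T=U+M^0,$$
where $U$ holds the free rows and $M^0$ the constant rows. The matrix $M^0$ is nonrandom, and its limit is determined by $\xi$. The matrix $U$ lies in the space $\mathcal U$ of matrices whose entries vanish unless the row is free and has the same type as the column.

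The *overlap* with the truth is $|U|/\sqrt n$. It is of order $n^{-1/2}$ for a random guess. The *detection time* $\tau_\eta$ is the first iteration at which the overlap is at least $\eta$.

We next define the limit process. Put $\gamma_k=\kappa_i$ if $k$ is free and of type $i$, and $\gamma_k=0$ if $k$ is constant. For $k,l$ of types $i,j$, put
$$J_{kl}=b_{ij}\zeta_i\zeta_j,\qquad g_{kl}=\frac{\gamma_k+\gamma_l}{J_{kl}},\qquad D_{kl}=1_{\{k=l\}}\operatorname{tr}\Theta_{ii},\qquad F_{kl}=|\Theta_{ij}|^2 .$$
For a symmetric $mK\times mK$ matrix $X$, define
$$T(X)U=\mathrm{Proj}_{\mathcal U}(XU\Theta),\qquad \ell(X)=\mathrm{Proj}_{\mathcal U}(XM^0\Theta).$$
The operator $T(X)$ is self-adjoint on $\mathcal U$. Let $\lambda(X)$ be its largest eigenvalue. The set $\Omega=\{X:\lambda(X)<1\}$ is convex and contains $0$.

For $X\in\Omega$, let $\mathbb E^X$ denote expectation when $U$ is Gaussian with mean $(I-T(X))^{-1}\ell(X)$ and covariance $(I-T(X))^{-1}$. Consider
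$$dX_s=g\circ\big\{\mathbb E^{X_s}[M\Theta M^T]-D-F\circ X_s\big\}\,ds+\sqrt{2g}\circ d\mathcal B_s,\qquad X_0=0. \tag{4.1}$$
The square root is entrywise. The symmetric matrix $\mathcal B$ has independent Brownian entries, of variance 1 above the diagonal and 2 on it. Let $\tau_\infty\in(0,\infty]$ be the lifetime of the solution in $\Omega$.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold and $n^{-1/2}\log n\le\rho\le(\log n)^{-3}$. For either algorithm there is $\eta_0>0$ such that, for every sequence $\eta=\eta_n\in[(n\rho)^{-1/2},\eta_0]$,*
$$\frac{\rho}{n}\,\tau_\eta\longrightarrow\tau_\infty\quad\text{in distribution on }[0,\infty].$$
*If some $\Theta_{ii}$ is nonzero and positive or negative semidefinite, then $\tau_\infty<\infty$ almost surely.*

The limit does not depend on $\eta$, so detection is abrupt on this time scale.

The scale has a simple interpretation. The memberships forget their past in about $n$ iterations. In that time $B$ moves randomly by a relative amount $(n^2\rho)^{-1/2}$. The overlap is amplified only once $B$ has a suitable contrast of relative size $(n\rho)^{-1}$, and a random walk needs $1/\rho$ moves to get there.

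**Theorem 4.2.** *Suppose Assumptions 4.1–4.3 hold and $(\log n)^3/n\le\rho\le(\log n)^{-3}$. For either algorithm there are $c,C>0$ such that, with probability tending to one, all iterates with $t\le cn/(\rho\log n)$ have overlap at most $C\sqrt{\log n/n}$ and lie in one set of posterior probability at most $e^{-cn^2\rho}$.*

The first corollary treats link probabilities of the form simulated by Huang et al. (2020), scaled by $\rho$.

**Corollary 4.1.** *Suppose Assumption 4.1 holds and $\rho$ is as in Theorem 4.1. Draw the network from the MMSB with $\alpha_i=\alpha\mathbf 1_K$. Let $B_{ij}$ have diagonal entries $\rho b^{\rm in}_{ij}$ and other entries $\rho b^{\rm out}_{ij}$, for positive constants with $b^{\rm in}_{ii}\ne b^{\rm out}_{ii}$ for some $i$. Then for small fixed $\eta$, $\rho\tau_\eta/n$ has a limit law on $(0,\infty)$. Hence the number of roles drawn by Algorithm 1 before detection is of exact order $n^3/\rho$ in probability.*

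**Corollary 4.2.** *Let $m=1$, $K=2$, and let $\rho$ be as in Theorem 4.1. Suppose the network has two equal communities, with link probabilities $p_{\rm in}\neq p_{\rm out}$ that are fixed multiples of $\rho$. For either algorithm and small fixed $\eta$,*
$$\frac{4\kappa_1(p_{\rm in}-p_{\rm out})^2}{n(p_{\rm in}+p_{\rm out})}\,\tau_\eta$$
*converges in distribution to the hitting time of $1$ by the diffusion*
$$dx_s=\frac{x_s^2}{4(1-x_s)}\,ds+dW_s,\qquad x_0=0,$$
*where $W$ is a standard Brownian motion.*

## 5 Discussion

The delay described here is computational. In these networks the signal has operator norm of order $n\rho$ and the noise of order $\sqrt{n\rho}$, so the communities are easy to see spectrally. The sampler is slow because neither the memberships nor the link probabilities receive much guidance until the other has moved. For the MMSB at polylogarithmic degree, Theorem 4.2 shows that this costs at least $n^4$ role draws, up to logarithmic factors.

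Several questions remain open. We have not proved an upper bound for $\rho<n^{-1/2}\log n$, or finiteness of $\tau_\infty$ for every $\Theta\neq0$. We have not followed the chain after the overlap reaches $\eta_0$. Fixed $\rho$, informative degrees and other initializations are not covered. In particular, the theorems suggest an explanation for the 50-node experiment of Huang et al. (2020), but they do not apply to it directly.

## Supplementary Material

Throughout, $d=n\rho\ge(\log n)^3$ and $\rho\le(\log n)^{-3}$. Constants $c,C$ may depend on the model and on fixed bounds such as $L$ below. Division of matrices is entrywise. In finite-$n$ formulas, $\zeta_i$ means $n_i/n$, and $\Theta_{ij}$ means $\Theta^{(n)}_{ij}/(1-\rho b_{ij})$. We write $\Delta$ for a one-step increment and $E_\theta$ for its expectation given $Y$ and the current state.

### S.1 One step of the samplers

For $p\ne q$ of types $i,j$, put
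$$r_{pq}=\rho b_{ij},\qquad A_{pq}=\frac{Y_{pq}-r_{pq}}{1-r_{pq}},\qquad a_{pq}=EA_{pq}=\rho v_p^T\Theta v_q,\qquad W=A-a.$$
Diagonal entries are zero, and double sums run over $p\neq q$. Encode $B$ by the symmetric matrix $X$ for which, identically in $\pi$,
$$\pi_p^TB_{ij}\pi_q=r_{pq}(1+\delta_{pq}),\qquad\delta_{pq}=x_p^TXx_q/d.$$
The likelihood is proportional to $\mathcal L(\theta)=\prod_{p<q}(1+A_{pq}\delta_{pq})$.

For independent links with probabilities $O(\rho)$ and $d\ge\log n$, one has $\|Y-EY\|=O(\sqrt d)$ with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2). Using also Bernstein's inequality, we may work on the event
$$\|W\|\le C\sqrt d,\qquad\max_p\sum_q|A_{pq}|\le Cd.$$

Let $\Gamma=\operatorname{diag}(\gamma_k)$, and let $P_p$ project on the free coordinates of the type of $p$. Put $\tilde A_{pq}=A_{pq}/(1+A_{pq}\delta_{pq})$ and
$$w_p=\sum_qW_{pq}x_q,\quad h_p=\frac1dP_pX\sum_q\tilde A_{pq}x_q,\quad R=\frac1n\sum W_{pq}x_px_q^T,\quad S=\frac1n\sum\tilde A_{pq}x_px_q^T.$$
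Put $u=\sqrt\rho\,U$ and $Q=u\Theta u^T/J$. The overlap equals $|u|/\sqrt d$.

Consider the finitely many averages over $p$ of a monomial of degree at most two in $x_p$ times a monomial of degree at most two in $v_p$. Let $e$ be their largest deviation from their prior means. Unless stated otherwise, $e$ and $|X|/d$ are below a small constant in this section.

**Memberships.** In Algorithm 1, a pair receives roles $(k,l)$ with probability
$$\pi_{pk}\pi_{ql}\,\frac{1+A_{pq}(B_{kl}/r_{pq}-1)}{1+A_{pq}\delta_{pq}}. \tag{S.1}$$
Let $\sigma_p$ be $\mathcal H_i(\operatorname{diag}\pi_p-\pi_p\pi_p^T)\mathcal H_i^T$, placed in block $i$. Its prior mean is $\Gamma P_p$. Summing (S.1) and using the Dirichlet moments gives
$$nE_\theta\Delta x_p=(1+O(1/n))(-\Gamma x_p+f_p), \tag{S.2}$$
where $f_p=\sigma_ph_p$ and the scalar factor depends only on the type. It also gives
$$n\operatorname{Cov}(\Delta x_p)=2\sigma_p+O\Big(\frac{1+|X|}n\Big),\qquad \operatorname{Cov}(\Delta x_p,\Delta x_q)=O\Big(\frac{|A_{pq}||X|}{dn^2}\Big).$$
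For this algorithm set $h_p^*=h_p$.

In Algorithm 2, the full conditional of $x_p$ is the prior tilted by $\exp\langle h_p^*,x\rangle$. Here $h_p^*=P_ph_p^*$ represents $\sum_q\log(1+A_{pq}x^TXx_q/d)$, up to a constant, on the $K$ possible values of $x$. The $q$th term of $h_p^*-h_p$ is $O(A_{pq}^2|X|^2/d^2)$. Equation (S.2) holds with $f_p$ the tilted mean of $P_px$. Set $\sigma_p=P_p$. Then
$$f_p=\sigma_ph_p^*+O(|h_p^*|^2),\qquad nE_\theta[\Delta x_p\Delta x_p^T]=P_p+P_px_px_p^TP_p+O(|h_p^*|),$$
and two nodes never move together.

For both algorithms, $|f_p|\le C|h_p^*|\le Cd$. The bound on $\|W\|$ gives
$$\Big(\frac1n\sum_p\big|h_p^*-n^{-1/2}P_pXM\Theta v_p\big|^2\Big)^{1/2}\le C\Big(\frac{|X|}{\sqrt d}+\frac{|X|^2}d\Big). \tag{S.3}$$
Write $|f|^2=\sum_p|f_p|^2$. We have
$$\Delta R=\frac1n\sum_p(\Delta x_pw_p^T+w_p\Delta x_p^T)+\frac1n\sum W_{pq}\Delta x_p\Delta x_q^T. \tag{S.4}$$
The mean of the last term, multiplied by $n$, is $O(\sqrt d\,(n+|f|^2)/n^2+|X|/n)$. Therefore
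$$|nE_\theta\Delta R|\le C(1+|R|+\sqrt\rho\,|f|). \tag{S.5}$$
For the averages defining $e$, the corresponding bound is $C(1+|f|/\sqrt n)$.

**Lemma S.1.** *Let $\mathcal N_t$ be the martingale part of an entry of $R$ or $u$, or of an average defining $e$. From any state, with no restriction on $X$ or $e$,*
$$P\Big(\max_{t\le t_1}|\mathcal N_t|\ge\epsilon\Big)\le2\exp\Big\{-c\min\Big(\frac{n\epsilon^2}{\rho t_1},\frac\epsilon\rho\Big)\Big\}.$$

*Proof.* Each statistic is at most quadratic in $x=(x_p)$. Its squared gradient is $O(\rho)$, and its Hessian has norm $O(\sqrt{\rho/n})$.

A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). With Hoeffding's lemma for the roles, this shows that in Algorithm 1 the vector $\Delta x-E_\theta\Delta x$ is sub-Gaussian with proxy $C/n$. Its squared norm has bounded subexponential norm. The martingale increments thus have subexponential norm $O(\sqrt{\rho/n})$, and Bernstein's inequality applies.

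In Algorithm 2 the increments are $O(\rho)$ and have conditional second moment $O(\rho/n)$. Freedman's inequality applies. ∎

In particular, with probability tending to one, these martingales vary by at most $\sqrt\rho\log n=o(1)$ on every window of $O(n)$ steps before step $n^3$.

**Link probabilities.** Put $\beta_{kl}=(1+\gamma_k)(1+\gamma_l)$ for Algorithm 1 and $\beta_{kl}=1$ for Algorithm 2. Put $\bar e=e+|X|/d+\rho$. By (S.1), with $r$ the baseline probability of the cell,
$$E_\theta[O_{kl}-B_{kl}N_{kl}]=\frac{B_{kl}(1-B_{kl})}{r\,(1+1_{\{k=l\}})}\sum\tilde A_{pq}\pi_{pk}\pi_{ql}.$$
The variable on the left is a sum of independent bounded terms with total variance $O(nd)$. The count $N_{kl}$ has standard deviation $O(n)$ and mean
$$(1+O(\bar e))\,\frac{n^2\zeta_i\zeta_j\bar\pi_k\bar\pi_l}{1+1_{\{k=l\}}}.$$
Insert these in the Beta mean $(O_{kl}+1)/(N_{kl}+2)$. Change coordinates using $\mathcal H_i\operatorname{diag}(\bar\pi_i)\mathcal H_i^T=I+\Gamma$ on block $i$. This gives
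$$E_\theta\Delta X=\frac S{\beta\circ J}+O(\bar e|S|+1/n). \tag{S.6}$$
By Bernstein's inequality for the counts and the Beta draws, $\Delta X$ itself satisfies (S.6) with an extra error $O(\sqrt\rho\log n)$, outside probability $n^{-10}$.

The same calculation applies to Algorithm 2. There $\mathcal H_i\operatorname{diag}(\bar\pi_i)\mathcal H_i^T=I$, and $S$ is evaluated at the new labels, which changes it by $O(\rho)$.

Expand $\tilde A=A-A^2\delta+O(|A|\delta^2)$ entrywise. We have $EA_{pq}^2=r_{pq}+a_{pq}+O(\rho^2)$ and $\|A\circ A-E(A\circ A)\|\le C\sqrt d$. With Assumption 4.3, this gives
$$S=R+\rho M\Theta M^T-J\circ X+O\big((\bar e+d^{-1/2})|X|+\rho\big).$$
Define the slow variable
$$\tilde X_{kl}=R_{kl}/J_{kl}+n^{-1}(\gamma_k+\gamma_l)\beta_{kl}X_{kl}.$$
Its small second term will cancel $S$ from the drift of $R$. We have shown that
$$\Delta X=(\tilde X+Q-X)/\beta+O\big((\bar e+o(1))(|X|+|\tilde X|+|u|^2)\big)+o(1). \tag{S.7}$$
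Since $1\le\beta_{kl}\le C$, the recursion contracts $X$ towards $\tilde X+Q$.

### S.2 Concentration along the trajectory

Let $\mu$ be the prior multiplied by $\mathcal L$, without normalization. It is invariant for the sampler. The density of its role marginal relative to the prior is
$$\prod_{k\le l}\Big\{(N_{kl}+1)\binom{N_{kl}}{O_{kl}}r^{O_{kl}}(1-r)^{N_{kl}-O_{kl}}\Big\}^{-1}\ge n^{-C}.$$
So, given $Y$, the law of $\theta_0$ is at most $n^C\mu$. The same then holds for every $\theta_t$.

Let $\tilde P_\theta$ be the true law of $Y$ reweighted by $\mathcal L(\theta)$, with expectation $\tilde E$. Under it the links are independent. For bounded $X$ they have probabilities $O(\rho)$. Since
$$E\mathcal L(\theta)=\prod_{p<q}(1+a_{pq}\delta_{pq})\le\exp\{C|X|(1+|U|^2)\},$$
every event $\mathcal E$ satisfies
$$P\big((\theta_t,Y)\in\mathcal E\big)\le n^C\int e^{C|X|(1+|U|^2)}\,\tilde P_\theta\big((\theta,Y)\in\mathcal E\big)\,\mathrm{prior}(d\theta). \tag{S.8}$$

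Put $\omega=\sqrt{\log n}+|U|$ and $Y^\circ=Y-\tilde EY$. A *row sum* is $\varsigma_p=\sum_qc_{pq}(\theta)Y^\circ_{pq}$, with bounded coefficients in a space of fixed dimension.

**Lemma S.2.** *Fix $L$ and finitely many statistics of the following kinds. With probability tending to one, the following hold at all $t\le n^3$ with $|X|+|u|\le L$.*

*(a) A function of $\pi$ with bounded differences $O(1/n)$ is within $O(\omega/\sqrt n)$ of its prior mean.*

*(b) $\sum_p\varsigma_p=O(\sqrt{nd}\,\omega)$.*

*(c) Let $\rho\ge n^{-1/2}\log n$. Then $\max_p|\varsigma_p|=O(\sqrt d\,\omega)$. If $G_p$ depends only on $\theta$ and row $p$ of $Y$, and $|G_p|\le C(1+|\varsigma_p|^2/d)$, then $\sum_p(G_p-\tilde EG_p)=O(\sqrt n\,\omega)$.*

*Proof.* Split the range of $\omega$ dyadically, noting that $\omega^2\le C/\rho$. By (S.8), it suffices that each failure probability be at most $e^{-C'\omega^2}$, where $C'$ can be made large by enlarging the implied constants. For (a) this is McDiarmid's inequality under the prior. For (b) it is Bernstein's inequality under $\tilde P_\theta$.

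In (c) we have $\omega^2=o(d)$, and Bernstein's inequality gives the first claim. For the second, set $G_p$ to zero when $|\varsigma_p|>d$. This matters with probability at most $ne^{-cd}$ and changes the means negligibly. The truncated variables have bounded subexponential norm.

Each link occurs in two rows. Finner's (1992) inequality therefore gives $\tilde E\prod_pH_p\le\prod_p(\tilde EH_p^2)^{1/2}$ for nonnegative functions $H_p$ of the rows. Applied to exponentials, it yields Bernstein's inequality for $\sum_pG_p$. ∎

Initially the memberships and roles are independent of $Y$. Hence $E|U|^4\le C$, $R=O_P(\sqrt\rho)$ and $O_{kl}-rN_{kl}=O_P(\sqrt{nd})$. Thus $X,\tilde X,u$ all start at $O_P(\sqrt\rho)$.

While they remain bounded, Lemma S.2(a) gives $e=o(1)$, and (S.3) gives $|f|^2\le C/\rho$. The steps of $\tilde X$ and $u$ are then $o(1)$, by (S.2), (S.5) and Lemma S.1. Induction in (S.7) shows that, for every fixed $L$,
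$$X=\tilde X+Q+o(1)\quad\text{until }|\tilde X|+|u|\text{ first exceeds }L. \tag{S.9}$$
From now on we stop the chain at step $n^3$, or at the first failure of one of these estimates. The latter has probability $o(1)$.

### S.3 Proof of Theorem 4.2

Under the prior, $U$ is sub-Gaussian with bounded proxy. Choose $c_0$ small. By (S.8), with probability tending to one, every iterate with $|X|\le c_0$ lies in
$$\mathcal G=\{|X|\le c_0,\ |U|^2\le C\log n\}.$$
Markov's inequality gives $\mu(\mathcal G)\le n^C$ with probability tending to one.

Suppose the chain leaves $\mathcal G$ by time $t_1$. By (S.9), there are $t\le t_1$ and an entry $\Upsilon$ of $R$ such that $\theta_0,\theta_t\in\mathcal G$ and $|\Upsilon(\theta_t)-\Upsilon(\theta_0)|\ge c$.

In Algorithm 1 the chain is reversible, being a marginal of a two-block Gibbs sampler. Let $\mathcal N_t$ be the martingale part of $\Upsilon$, and let $\mathcal N_t^*$ be the same functional of the reversed path. Then
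$$2\{\Upsilon(\theta_t)-\Upsilon(\theta_0)\}=\mathcal N_t-\mathcal N_t^*+E_{\theta_0}\Delta\Upsilon-E_{\theta_t}\Delta\Upsilon .$$
The last two terms are $o(1)$ by (S.5). So one of the two martingale terms is at least $c$ in absolute value.

The path law is at most $n^C$ times the path measure started from $\mu$, and that measure is invariant under reversal. Lemma S.1 bounds the probability of leaving by
$$n^C\,t_1\,\mu(\mathcal G)\exp\{-c\min(n/(\rho t_1),1/\rho)\}+o(1).$$
This tends to zero for $t_1=c'n/(\rho\log n)$ with $c'$ small.

For Algorithm 2, apply the argument to the label chain. It is reversible, its increments of $\Upsilon$ are $O(\rho)$, and the proof of Lemma S.1 applies to it. Replace $\mathcal G$ by the set of labelings given which $\mathcal G$ has posterior probability at least $n^{-4}$. This multiplies the bound on $\mu(\mathcal G)$ by $n^4$ and loses probability $O(1/n)$.

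It remains to bound the total mass of $\mu$. Choose $v$ with $v^T\Theta v\ne0$. Tilt the prior of each node by a bounded density so that its first free coordinate has mean $\epsilon v^Tv_p$, for a small fixed $\epsilon$. The law of large numbers then shows that $|U\Theta U^T|\ge cn$ on a set of prior mass at least $e^{-Cn}$.

On this set, take $X$ within distance 1 of $\epsilon'\rho\,U\Theta U^T$. This has prior mass at least $n^{-C}$. For small fixed $\epsilon'$,
$$\log\mathcal L\ge\sum_{p<q}(A_{pq}\delta_{pq}-A_{pq}^2\delta_{pq}^2)\ge(c\epsilon'-C\epsilon'^2-o(1))\,nd .$$
So $\mu$ has mass at least $e^{cnd}$, which gives the bound on the posterior probability of $\mathcal G$. ∎

### S.4 Closed equations

From here on, $\rho\ge n^{-1/2}\log n$.

**Proposition S.3.** *Until $|\tilde X|+|u|$ exceeds a fixed $L$, uniformly,*
$$nE_\theta\Delta\tilde X=\rho\big\{g\circ(M\Theta M^T-D-F\circ\tilde X)+o(1+|U|^2)\big\}, \tag{S.10}$$
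$$nE_\theta\Delta U=\Gamma\big\{(T(\tilde X+Q)-I)U+\ell(\tilde X)\big\}+o(1+|U|). \tag{S.11}$$
*Moreover, $n\operatorname{Cov}(\Delta U)\to2\Gamma$ on $\mathcal U$, and $(n/\rho)\operatorname{Cov}(\Delta\tilde X)$ tends to the covariance of $\sqrt{2g}\circ\mathcal B_1$.*

*Proof.* Call a term negligible if it is $o(\rho)(1+|U|^2)$. The terms $\omega/\sqrt n$, $1/d$ and $\rho\omega^2/\sqrt d$ are negligible.

Put $\upsilon_{pq}=\operatorname{Var}(A_{pq})/(1+a_{pq}\delta_{pq})$. Direct calculation gives, entrywise,
$$\tilde E\tilde A=\frac a{1+a\delta},\qquad\tilde EW=\delta\upsilon,\qquad\tilde E(\tilde AW)=\upsilon .$$
It follows that $\tilde Ew_p=O(1)$ and $\tilde Eh_p=n^{-1/2}P_pXM\Theta v_p+O(1/n)$.

*Drift of $\tilde X$.* The difference $W_{pq}-\tilde A_{pq}$ is affine in $Y_{pq}$ with slope $O(1/d)$. By Lemma S.2(b), up to negligible terms,
$$R-S=\frac1n\sum(\delta_{pq}\upsilon_{pq}-\tilde E\tilde A_{pq})x_px_q^T. \tag{S.12}$$
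Lemma S.2(c) applies to $G_p=f_pw_p^T$, and
$$\tilde E(f_pw_p^T)=\frac1d\sum_q\upsilon_{pq}\sigma_pXx_qx_q^T+O(\omega/\sqrt n+1/d). \tag{S.13}$$
For Algorithm 1, (S.13) follows from the moments above.

For Algorithm 2, expand $f_p$ to second order in $h_p^*$. This vector is affine in row $p$. Its mean is $O(\omega/\sqrt n+1/d)=O(d^{-1/2})$. Its slopes are $O(1/d)$ and differ from those of $h_p$ by $O(d^{-2})$. The linear term therefore gives (S.13). The quadratic term contributes $O(|\tilde Eh_p^*|+1/d)$. The remainder contributes at most $C\tilde E|h_p^*|^3|w_p|=O(1/d)$.

By (S.12) and (S.13), up to negligible terms,
$$\frac1n\sum_p(-\Gamma x_p+f_p)w_p^T=-\Gamma S+\frac\Gamma n\sum(\tilde E\tilde A_{pq})x_px_q^T+\frac1{nd}\sum\upsilon_{pq}(\sigma_p-\Gamma x_px_p^T)Xx_qx_q^T.$$
The matrix $\sigma_p-\Gamma x_px_p^T$ has prior mean zero, and $\upsilon_{pq}=(1+O(1/n))\operatorname{Var}(A_{pq})$. So the last sum is negligible by Lemma S.2(a).

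Expand $\tilde E\tilde A=a-a^2\delta+O(\rho^3/d^2)$ and use Lemma S.2(a) again. The middle term becomes $\rho\Gamma(M\Theta M^T-D-F\circ X)$. Here $D$ comes from the missing terms $p=q$, and $F\circ X$ comes from $a^2\delta$. The quadratic term of (S.4) contributes $O(\sqrt d/n)$. Thus, up to negligible terms,
$$nE_\theta\Delta R_{kl}=(\gamma_k+\gamma_l)\{-S+\rho(M\Theta M^T-D-F\circ X)\}_{kl}.$$

Lemma S.2(b) gives $|S|\le C\sqrt\rho\,\omega$, so the error in (S.6) is negligible. In Algorithm 2, evaluating $S$ at the new labels changes its mean by at most $Cn^{-2}\sum_p(1+|\sum_qA_{pq}x_q|)=O(\sqrt d/n)$, which is also negligible. Hence $S$ cancels in the drift of $\tilde X$, and (S.9) gives (S.10).

*Drift of $U$.* We must evaluate $n^{-1/2}\sum_pf_pv_p^T$. Replacing $f_p$ by $\sigma_ph_p$ costs $O(1/(\rho\sqrt n))=o(1)$, by (S.3). Replacing $h_p$ by $\tilde Eh_p$ costs $O(\omega/\sqrt d)$, by Lemma S.2(b). Replacing $\sigma_p$ by $\Gamma P_p$ costs $O(e|M|)$. What remains is $\Gamma\,\mathrm{Proj}_{\mathcal U}(XM\Theta)+o(1)$. With (S.9), this is (S.11).

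*Covariances.* Lemma S.2(c) gives $\max_p|h_p^*|=o(1)$. So in both algorithms, $n\operatorname{Cov}(\Delta x_p)$ is within $o(1)$ of a quadratic polynomial in $x_p$ with prior mean $2\Gamma P_p$. Terms from distinct nodes are of lower order, by the formulas following (S.2). This proves the claim for $U$.

Apply Lemma S.2(c) to these polynomials times $w_pw_p^T/d$, and then apply Lemma S.2(a). The entries of $n^{-1}\sum_p\Delta x_pw_p^T$ are found to be asymptotically uncorrelated, with variances $(\rho/n)(2\gamma_kJ_{kl}+o(1))$. Symmetrizing and dividing by $J$ gives the stated covariance.

The quadratic term of (S.4) vanishes in Algorithm 2. In Algorithm 1 its variance is $O(\rho/n^2)$. To see this, split $\Delta x$ into its mean, the role noise and the Dirichlet noise. The mean has norm $O(n^{-1/2})$. The role noise is the image of independent bounded variables under a linear map of norm $O(n^{-1/2})$. The Dirichlet noise is conditionally independent across nodes, with variances $O(1/n)$. Each resulting bilinear form in $W$ has variance $O(|W|^2/n^2)=O(\rho)$.

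Finally, $\Delta X/n$ has variance $o(\rho/n)$. ∎

### S.5 The diffusion phase

*Slow time* is $s=\rho t/n$. Let $\Lambda$ denote the block of $X$ with both indices free. The operator $T(X)$ depends only on $\Lambda$. On this block put $\langle\Lambda,\Lambda'\rangle_*=\sum\Lambda_{kl}\Lambda'_{kl}/g_{kl}$.

**Lemma S.4.** *On bounded intervals of slow time, and until exit from any compact subset of $\Omega$, $u$ tends to zero uniformly in probability and $\tilde X$ converges weakly to the solution of (4.1).*

*Proof.* Stop also when $|u|>\rho^{1/8}$. Until then, Proposition S.3 gives
$$nE_\theta\Delta\langle U,\Gamma^{-1}U\rangle^2\le C-c|U|^4 .$$
So $E|U|^4\le C/\rho$ at the stopping time, and the extra stop has probability $O(\sqrt\rho)$. Also $E\int|U|^4ds\le C$.

For fixed $X\in\Omega$, let $\mathcal A_X$ be the Ornstein–Uhlenbeck generator with drift $\Gamma\{(T(X)-I)U+\ell(X)\}$ and covariance $2\Gamma$. Its invariant law is the Gaussian law defining $\mathbb E^X$. It is invertible on polynomials of degree at most two that are centered under this law. So there is such a polynomial $\chi(X,\cdot)$, smooth in $X$, with
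$$\mathcal A_X\chi=-g\circ(M\Theta M^T-\mathbb E^X[M\Theta M^T]).$$
By Taylor expansion, $\tilde X+\rho\chi(\tilde X,U)$ has the drift of (4.1) in slow time, with error $o(1+|U|^4)$. The correction $\rho\chi$ is uniformly $o(1)$, and its martingale part has variance $O(\rho)$. The largest jump tends to zero in $L^2$, by the increment bounds in Section S.1.

The diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1) gives convergence when the integrated drift and covariance converge, the jumps vanish, and the limiting martingale problem is well posed. It applies after localization, because the coefficients of (4.1) are smooth in $\Omega$. ∎

**Lemma S.5.** *On $\{\tau_\infty<\infty\}$, the solution of (4.1) is bounded, and so has a limit point on $\partial\Omega$. If some $\Theta_{ii}$ is nonzero and semidefinite, then $\tau_\infty<\infty$ almost surely.*

*Proof.* Let $T^*$ be the adjoint of $\Lambda\mapsto T(\Lambda)$. On the free block,
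$$T^*(U\otimes U)=U\Theta U^T,\qquad T^*(I)=D,\qquad T^*T(\Lambda)=F\circ\Lambda .$$
Put $\bar U=(I-T)^{-1}\ell$. The drift of $\Lambda$ is therefore $g\circ T^*(\Sigma)$, where
$$\Sigma=T^2(I-T)^{-1}+\bar U\otimes\bar U\succeq0 .$$

Suppose $\pm\Theta_{ii}\succeq0$ is nonzero, and let $k$ be free and of type $i$. Then $\pm\Lambda_{kk}$ is a Brownian motion plus a nondecreasing process. In $\Omega$ it is below $1/\|\Theta_{ii}\|$. This proves the second claim.

Now fix a path with $\tau_\infty<\infty$. If $\Lambda$ is unbounded, then along a sequence on which $|\Lambda|_*\to\infty$, the matrices $\Lambda/|\Lambda|_*$ converge to some $\Lambda'$ with $T(\Lambda')\preceq0$. The drift of $\langle\Lambda',\Lambda\rangle_*$ is $\operatorname{tr}(T(\Lambda')\Sigma)\le0$. So this quantity is bounded above, a contradiction.

Let $\Xi$ collect the remaining entries of $X$. Its drift is $O(1+|\bar U|+|\Xi|)$, and $|\ell|\le C|\Xi|$. Start so close to $\tau_\infty$ that later Brownian increments of $\Lambda$ have $\|T(\cdot)\|\le1/4$. Let $\Lambda^\circ$ be $\Lambda$ with these increments removed. Since $\operatorname{tr}((I-T)\Sigma)=\operatorname{tr}T^2+\langle\ell,\bar U\rangle$,
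$$\frac12\frac d{ds}|\Lambda^\circ|_*^2\ge\frac34\operatorname{tr}\Sigma-\operatorname{tr}T^2-\langle\ell,\bar U\rangle\ge\frac12|\bar U|^2-C(1+|\Xi|^2).$$
Hence $\int|\bar U|^2\le C+C\int|\Xi|^2$. Gronwall's inequality now bounds $\Xi$. ∎

### S.6 Crossing the boundary

Averaging fails at $\partial\Omega$, where the top eigenvalue may also be multiple. The next lemma shows that the chain does not linger there. Put $y=\langle u,\Gamma^{-1}u\rangle$.

**Lemma S.6.** *Let $X^0\in\partial\Omega$ and $\epsilon>0$. There are $r>0$ and a neighborhood $\mathcal O$ of $X^0$ with the following property. Suppose $\tilde X\in\mathcal O$ and $u=o(1)$ at a stopping time at which (S.9) is in force. Then, with probability at least $1-\epsilon-o(1)$, $y$ reaches $r^3$ within further slow time $\epsilon$, while $|\tilde X-X^0|\le r$.*

*Proof.* Write $H=I-T(\tilde X)$ and $H_0=I-T(X^0)\succeq0$. Let $Z$ minimize $\sum g_{kl}Z_{kl}^2$ over the convex hull of
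$$\{U\Theta U^T:U\in\ker H_0,\ |U|=1\}.$$
Then $\langle Z,X^0\rangle=1$, and $\langle Z,X\rangle\le\lambda(X)$ for all $X$. By minimality, the form $\langle Z,g\circ U\Theta U^T\rangle$ is positive definite on $\ker H_0$. So for some $C_0$,
$$\langle Z,g\circ U\Theta U^T\rangle+2C_0\langle U,H_0U\rangle\ge c|U|^2\quad\text{on }\mathcal U .$$

Let $\mathcal D=(n/\rho)E_\theta\Delta$ denote drift in slow time. Constants below do not depend on $r$. While $|\tilde X-X^0|\le r$ and $y\le r^3$, Proposition S.3 gives
$$\begin{aligned}
\mathcal D\langle Z,\tilde X\rangle&=\langle Z,g\circ U\Theta U^T\rangle+O(1+r^3|U|^2),\\
\mathcal Dy&=-2\langle U,HU\rangle+O(1+|U|+r^3|U|^2),\\
\mathcal D|\tilde\Lambda-\Lambda^0|_*^2&=2\langle U,(H_0-H)U\rangle+O(1+r^3|U|^2),\\
\mathcal D\langle u,H_0u\rangle&\le-c|H_0U|^2+C(1+r^2|U|^2).
\end{aligned}$$
Also $\langle U,H_0U\rangle\le C|H_0U|^2$. For small $r$ and a suitable $C_1$, it follows that
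$$\mathcal D\{\langle Z,\tilde X\rangle-C_0y\}\ge c|U|^2-C, \tag{S.14}$$
$$\mathcal D\{|\tilde\Lambda-\Lambda^0|_*^2-y+C_1\langle u,H_0u\rangle\}\le C(1+|U|+r^2|U|^2). \tag{S.15}$$

Restart slow time at zero and put $I_s=\int_0^s|U|^2$. Stop at the first of four events: $s=s_1$, $y\ge r^3$, $|\tilde X-X^0|\ge r$, or $I_s\ge1$. The martingale parts of $y$ and $\langle u,H_0u\rangle$ have variance $O(\rho)$, and that of $\tilde X$ has variance $O(s_1)$.

Choose $s_1\le\epsilon$ and $\mathcal O$ small in terms of $r$ and $\epsilon$. Outside probability $\epsilon/2+o(1)$, (S.14) gives $I_s\le Cr$. Then (S.15) gives $|\tilde\Lambda-\Lambda^0|^2\le Cr^3$. The other entries of $\tilde X$ have drift $O(1+|U|)+o(|U|^2)$, so they move by at most $Cr^3$. For small $r$, neither of the last two events causes the stop.

Suppose the stop occurs at $s_1$. By (S.14),
$$\lambda(\tilde X_s)\ge\langle Z,\tilde X_0\rangle+\mathcal N_s-Cs-o(1),$$
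where the martingale $\mathcal N$ converges to a nondegenerate Brownian motion. A Brownian motion with constant drift almost surely spends positive time above zero in $[0,s_1]$. Choose $\epsilon'$ small and shrink $\mathcal O$. Then, outside further probability $\epsilon/2+o(1)$, we have $\lambda(\tilde X)\ge1+\epsilon'$ for slow time at least $\epsilon'$. Since $I_s\le1$, the chain spends slow time at least $\epsilon'/2$ in the set
$$\{\lambda(\tilde X)\ge1+\epsilon',\ |U|^2\le2/\epsilon'\}. \tag{S.16}$$

This last event has vanishing probability. Start in (S.16) and run for $Ln$ steps, with $L$ fixed. By Proposition S.3, $\tilde X$ changes by $o(1)$, and $U$ is asymptotically an Ornstein–Uhlenbeck process with an unstable direction. The variance in that direction grows exponentially. So the expected time in (S.16), in units of $n$ steps, is at most $C+o(1)$, with $C$ independent of $L$.

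Divide time into blocks of $Ln$ steps and apply this bound at the first visit in each block. The expected slow time in (S.16) is at most $C/L+o(1)$. Let $L\to\infty$. ∎

### S.7 Growth of the overlap

Measure time now in units of $n$ steps. Put
$$\Psi(u)=\tfrac14\langle Q,u\Theta u^T\rangle\ge0,\qquad\Phi=-\tfrac12|u|^2+\tfrac12\langle\tilde X,u\Theta u^T\rangle+\Psi,\qquad\nu=\Psi/|u|^4 .$$
By Proposition S.3, Lemma S.1 and Gronwall's inequality, on bounded sets and on every window of bounded length, $(\tilde X,u)$ stays within $o(1)$ of a solution of
$$\dot u=\Gamma\nabla_u\Phi,\qquad\dot{\tilde X}=g\circ u\Theta u^T. \tag{S.17}$$
Euler's identity gives $\langle u,\nabla_u\Phi\rangle=2(\Phi+\Psi)$. With the Cauchy–Schwarz inequality, this yields
$$\dot y=4(\Phi+\Psi),\qquad\dot\Phi\ge4(\Phi+\Psi)^2/y+c\Psi. \tag{S.18}$$

We also need a fact about curves that climb $\Psi$. Suppose a curve satisfies
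$$\langle\nabla\Psi,\dot u\rangle\ge c_1|\nabla\Psi||\dot u|. \tag{S.19}$$
Here $c_1>0$ depends only on the model, and is small enough for the two uses below.

Near a zero of a polynomial $\Psi$, one has $|\nabla\Psi|\ge c|\Psi|^\vartheta$ for some $\vartheta<1$ (Łojasiewicz, 1963). By compactness and Euler's identity, such a bound holds on the whole unit sphere. So, with $a$ denoting arc length, there is $\nu_*>0$ such that
$$\frac{d\nu}{da}\ge\frac{cc_1\nu^\vartheta-4\nu}{|u|}\ge\frac\nu{|u|}\qquad\text{whenever }\nu\le3\nu_* . \tag{S.20}$$

**Lemma S.7.** *Suppose $y$ reaches a fixed positive level for the first time, with $\tilde X$ bounded until then. For every fixed $L$, with probability tending to one, the chain enters*
$$\{|u|>L,\quad\nu>2\nu_*,\quad|\tilde X|<|u|^2/L\} \tag{S.21}$$
*within $O(n)$ further steps, while $(\tilde X,u)$ stays bounded.*

*Proof.* By Lemma S.4, the hitting time is much larger than $n$. Hence every limit point of the state at that time is the endpoint of a bounded solution of (S.17) on $(-\infty,0]$. These endpoints form a compact set.

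Along such a solution, (S.18) makes $(\Phi+\Psi)^2+\Psi$ integrable. So $\Phi\to0$ along a sequence of times tending to $-\infty$, and monotonicity gives $\Phi(0)\ge0$. Equality would force $\Psi\equiv0$, and then $\Phi(0)=-|u(0)|^2/2<0$. Thus $\Phi(0)>0$.

Continue the solution forward, and put $\phi=\Phi/y$ and $\psi=\Psi/y$. By (S.18), $\dot\phi\ge4\phi\psi$. So $\phi\ge\phi(0)>0$ and $\dot y\ge c\sqrt{y\Psi}$. Since $|\dot{\tilde X}|\le C\sqrt\Psi$, we get $|\tilde X|\le C\sqrt y$.

It follows that $\phi\le C\sqrt\psi+\psi$, and so $\psi\ge c\phi$. Hence $\dot\phi\ge c\phi^2$, and $y\to\infty$ in finite time. Moreover,
$$\Big(\log\frac\Phi{y^2}\Big)^{\displaystyle\cdot}\ge\frac{4(\Phi+\Psi)(\Psi-\Phi)}{y\Phi}\ge-C\sqrt\psi\ge-C\dot\phi\,\phi^{-3/2}.$$
For the middle inequality only the case $\Psi<\Phi$ matters, and there we use $\Phi-\Psi\le C\sqrt{y\Psi}$. The last expression is integrable. So $\Phi\ge cy^2$, and $\nu$ is bounded below for large $y$.

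For large $y$ we then have $\dot u=\Gamma\nabla\Psi+O(|u|^2)$ and $|\nabla\Psi|\ge c|u|^3$, so (S.19) holds. Since $\int da/|u|=\infty$, (S.20) shows that eventually $\nu>2\nu_*$. The solution therefore enters the open set (S.21). Continuous dependence on initial data and compactness transfer this to the chain. ∎

**Lemma S.8.** *There is $\epsilon>0$, depending only on the model, with the following property. After entering (S.21) as in Lemma S.7 with $L=\epsilon^{-2}$, the chain reaches overlap $\epsilon^2$ within $n$ steps, with probability tending to one.*

*Proof.* We use only Section S.1, since $X$ is no longer bounded. Stop after $n$ steps, or when one of the following fails:
$$\nu\ge\nu_*,\qquad e\le\epsilon,\qquad|\tilde X|\le\epsilon|u|^2,\qquad\epsilon^{-1}\le|u|\le\epsilon^2\sqrt d .$$
Until then, induction in (S.7) gives $X=Q+O(\epsilon|u|^2)$. Indeed, under this bound, (S.2), (S.3) and Lemma S.1 show that each step of $u$ is $o(|u|)$.

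Let $G=\nabla\Psi(u)=\mathrm{Proj}_{\mathcal U}(Qu\Theta)$, so that $|G|\ge4\nu_*|u|^3$. Put $\bar h_p=Gv_p/\sqrt d$ and $\bar h=|G|/\sqrt d$. The vectors $\bar h_p$ have root mean square $\bar h$ and maximum $O(\bar h)$. By (S.3), $h_p^*-\bar h_p$ has root mean square $O(\epsilon\bar h/\nu_*)$.

Put $\varphi(h)=h$ for Algorithm 1 and $\varphi(h)=\min(h,1)$ for Algorithm 2. Put $V=\sqrt d\,\varphi(\bar h)$. We claim that, once $\epsilon$ is small in terms of $\nu_*$,
$$\sqrt\rho\,|f|\le CV,\qquad|nE_\theta\Delta u|\le CV,\qquad\langle G,nE_\theta\Delta u\rangle\ge c|G|V, \tag{S.22}$$
with $c,C$ independent of $\nu_*$.

The first bound follows from $|f_p|\le C\varphi(|h_p^*|)$. By (S.2), up to factors $1+O(1/n)$,
$$nE_\theta\Delta u=-\Gamma u+\frac{\sqrt d}n\sum_pf_pv_p^T .$$
The first term is $O(\epsilon^2V/\nu_*)$, and the second bound follows. For Algorithm 1, the second term is $\Gamma G+O(\epsilon|G|/\nu_*)$, which gives the third bound.

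For Algorithm 2, convexity of the log moment generating function gives $\langle h_p^*,f_p\rangle\ge c|h_p^*|\varphi(|h_p^*|)$. A fixed fraction of the nodes have $|h_p^*|\ge\bar h/4$. The Cauchy–Schwarz inequality therefore gives
$$\frac1n\sum_p\langle\bar h_p,f_p\rangle\ge(c-C\epsilon/\nu_*)\,\bar h\,\varphi(\bar h).$$
This proves (S.22).

Remove the martingale part of $u$ and interpolate linearly. The resulting curve is within $o(|u|)$ of the chain. By (S.22), it satisfies (S.19) and has speed comparable to $V$. By (S.20), the condition on $\nu$ does not fail.

From now on constants may depend on $\nu_*$, but not on $\epsilon$. Since $d\Psi/da\ge c\Psi^{3/4}$, we have $|u|\ge c(|u_0|+a)\ge c\epsilon^{-2}$, where $u_0$ is the entrance point. In particular $a\le C\epsilon^2\sqrt d$. The elapsed time is at most
$$C\int\frac{da}{\min(|u|^3,\sqrt d)}\le C\epsilon^2 .$$
By (S.5), the bound following it, and Lemma S.1,
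$$e\le o(1)+C(\epsilon^2+a/\sqrt d)\le C\epsilon^2,\qquad|\tilde X|\le C(\epsilon^2|u_0|^2+1+a)\le C\epsilon^2|u|^2 .$$
For small $\epsilon$, the stop can only be caused by $|u|>\epsilon^2\sqrt d$. ∎

### S.8 Proofs of Theorem 4.1 and the corollaries

*Proof of Theorem 4.1.* Take $\eta_0=\epsilon^2$ from Lemma S.8, and fix $s>0$. On $\{\tau_\infty>s\}$, the limit path on $[0,s]$ lies in a compact subset of $\Omega$. Overlap $\eta$ requires $|u|\ge1$, so Lemma S.4 gives
$$\liminf P(\rho\tau_\eta/n>s)\ge P(\tau_\infty>s).$$

For the other direction, fix $\epsilon'>0$. By Lemma S.5, there is $L$ such that the limit path is bounded by $L$ on $\{\tau_\infty<s\}$, outside probability $\epsilon'$. Cover $\partial\Omega\cap\{|X|\le L\}$ by finitely many neighborhoods from Lemma S.6, applied with $\epsilon'$.

The limit path enters their union before its lifetime. By Lemma S.4, the chain enters it before slow time $s$, with $u=o(1)$, with probability at least $P(\tau_\infty<s)-2\epsilon'-o(1)$. Lemmas S.6–S.8 then give detection within further slow time $\epsilon'+O(\rho)$, outside probability $\epsilon'+o(1)$. Hence
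$$\liminf P(\rho\tau_\eta/n\le s+2\epsilon')\ge P(\tau_\infty<s)-3\epsilon'.$$
The two inequalities give convergence in distribution. Finiteness is in Lemma S.5. ∎

*Proof of Corollary 4.1.* Use the same $\mathcal H_i$ for all types. Let $v_p$ be the free coordinates of the true membership of $p$, normalized by their empirical second moment matrix. With probability tending to one the $v_p$ are uniformly bounded, and the representation in Assumption 4.2 holds with limit
$$\Theta_{ij}=\frac{\sqrt{\zeta_i\zeta_j}\,(b^{\rm in}_{ij}-b^{\rm out}_{ij})}{K(K\alpha+1)}\,I_{K-1}.$$
Also, $n^{-1/2}\sum_pv_p$ converges in law to a standard Gaussian vector $\xi$. By Skorokhod's representation, we may take these convergences to be almost sure. Apply Theorem 4.1 conditionally on the true memberships, noting that $\eta_0$ does not depend on $\xi$, and then integrate. Each iteration of Algorithm 1 draws $n(n-1)$ roles. ∎

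*Proof of Corollary 4.2.* Here $v_p=\pm1$, $\xi=0$, $\rho b_{11}=(p_{\rm in}+p_{\rm out})/2$ and $\rho\Theta=(p_{\rm in}-p_{\rm out})/2$. Put $x=\Theta\Lambda$ and $g=2\kappa_1/b_{11}$. Then $\Omega=\{x<1\}$. By (4.1), $x$ has variance $4g\Theta^2$ per unit time and drift
$$g\Theta^2\Big(\frac1{1-x}-1-x\Big)=\frac{g\Theta^2x^2}{1-x}.$$
Rescale time by $4g\Theta^2$ and apply Theorem 4.1. ∎
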